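# A Short Proof of the Nearly Tight Bounds for the Continuum-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuum-armed bandit problem, an algorithm repeatedly picks a point of an interval and learns only the cost of that point. Kleinberg showed that for Hölder continuous costs with exponent $\alpha$, the optimal exponent of regret is $\frac{\alpha+1}{2\alpha+1}$, whether the costs are random or adversarial. The difficult half of this result is the lower bound, which requires one input on which the algorithm does badly at infinitely many times. We give a short proof that uses neither nested bump functions nor information theory. It rests on the inequality of arithmetic and geometric means and on Baire's theorem, and it yields a slightly stronger statement. We also prove the upper bound, by one argument covering both cost models.

## 1 Introduction

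A bandit algorithm chooses a strategy in each of a sequence of trials, pays its cost, and is told nothing about the strategies it did not choose. Its *regret* $R_n$ is the expected amount by which its cost over $n$ trials exceeds that of the best single strategy. Agrawal [1] introduced the version in which the strategies form an interval and the costs are Hölder continuous with exponent $\alpha$. Put

$$\gamma=\frac{\alpha+1}{2\alpha+1}.$$

The main result of Kleinberg [9] is that $\gamma$ is the right exponent for this problem. One algorithm has regret $O(n^\gamma\log^{1-\gamma}n)$ [9, Theorem 3.1], and every algorithm has an input on which $\limsup R_n/n^\beta=\infty$ for all $\beta<\gamma$ [9, Theorem 4.2]. We prove both statements, for both random and adversarial costs. (The separate result of [9] on convex costs in higher dimension is not considered here.)

If the input may depend on $n$, a lower bound follows by hiding one favorable bump among many possible locations, as Auer et al. [2] do for finitely many arms; see [11, Chapter 4]. This is weaker than Kleinberg's theorem, since it does not exclude regret $O(n^\beta)$ with a constant depending on the input. To exclude that, the proof sketched in [9] sums bumps over a random nested sequence of intervals of widths $3^{-k!}$ and makes a Kullback-Leibler estimate at each level. The closest complete treatment we know is that of Kleinberg, Slivkins and Upfal [10, Section 5.1], for random costs on general metric spaces. It has the same two components: an infinite tree of balls, and a theorem encapsulating the Kullback-Leibler argument. Garivier, Ménard and Stoltz [7] have streamlined arguments of the latter kind, reducing them to the chain rule and the data-processing inequality.

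Our proof dispenses with both components. To show that a small dent in the cost function is hard to find, we compare it with its mirror image. On every run of the algorithm that seldom visits the dent, the geometric mean of the two perturbed likelihoods is nearly the unperturbed likelihood, and the required inequality follows at once. To obtain a single bad input, we observe that any function becomes flat near its minimum after an arbitrarily small change. Inputs that are hard at one large time are therefore dense, and Baire's theorem does the rest. Only one bump, at one scale, is ever analyzed.

Several ingredients are borrowed. The noise distribution is Kleinberg's, reparameterized, and the hidden bump comes from [2]. Geometric means of likelihoods are familiar from the Hellinger affinity method in statistics [12, Chapter 2]. Our use of Baire's theorem is the condensation of singularities of Banach and Steinhaus [3]; the corresponding passage from minimax to "individual" lower bounds in regression is treated in [8, Chapter 3]. We have not seen Lemma 4.1 or the category argument in the bandit literature.

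Our contribution is the lower bound in Section 4, which can be read independently of Section 3. The upper bound is assembled from known parts. We keep the discretization of [9], but replace its two finite-armed subroutines by the LB-Prod algorithm of Zimmert and Marinov [13], whose analysis we reproduce. Unbounded costs are handled by truncation, a standard device (e.g. [4, 5]).

## 2 Terminology and Conventions

The strategy set is $[0,1]$, and the constants $\alpha\in(0,1]$ and $L,\delta>0$ are fixed. As in [9], $ulL(\alpha,L,\delta)$ consists of the functions satisfying $|f(x)-f(y)|\le L|x-y|^\alpha$ whenever $|x-y|\le\delta$. The cost functions $C_1,C_2,\ldots$ arise in one of two ways.

**Random.** They are independent copies of a random function $C$ whose mean $\bar C$ lies in $ulL(\alpha,L,\delta)$. For some $\zeta,s_0>0$, the noise satisfies¹

$$\mathbf E\,e^{s(C(u)-\bar C(u))}\le e^{\zeta^2s^2/2}\qquad\text{for all } u \text{ and all } |s|\le s_0 .$$

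The best strategy $u^*$ is a minimizer of $\bar C$.

**Adversarial.** They form a fixed sequence of $[0,1]$-valued members of $ulL(\alpha,L,\delta)$. The best strategy $u^*$ at time $n$ is a minimizer of $\sum_{t\le n}C_t$.

The noise condition implies $\operatorname{Var}C(u)\le\zeta^2$, by expansion at $s=0$. It holds for all $[0,1]$-valued costs, with $\zeta^2=2$ and $s_0=1$, because $e^x\le1+x+x^2$ for $|x|\le1$.

A deterministic algorithm computes its strategy $u_t$ from the costs $C_1(u_1),\ldots,C_{t-1}(u_{t-1})$ it has observed. A randomized algorithm draws a deterministic algorithm $U$ at random, independently of the cost functions. We make the usual assumption that $u_t$ is jointly measurable in $U$ and the observations. The regret is

$$R_n=\mathbf E\sum_{t=1}^n\bigl(C_t(u_t)-C_t(u^*)\bigr).$$

Apart from basic integration theory, the only result we quote is Baire's theorem [6]: *in a complete metric space, a countable intersection of dense open sets is dense.*

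## 3 An algorithm for the one-parameter case

Kleinberg's algorithm **CAB1** works in phases of doubling length. In each phase it runs a finite-armed subroutine on a grid, the choice of subroutine being left open. Figure 1 shows it with truncated LB-Prod in that role. The subroutine keeps a probability vector $\pi$ on the grid and updates it using the numbers

$$Q_{ij}=\mathbf 1\{i=j\}-\frac{\pi_i\pi_j}{\|\pi\|_2^2}.$$

Since $|Q_{ij}|\le1$ and $\sum_i\pi_iQ_{ij}=0$, each update has $|z_i|\le1/2$ and leaves $\pi$ a positive probability vector.

---

Play arbitrarily in steps $1,2,3$.
**for** $T=4,8,16,\ldots$
  $K\leftarrow\lceil (T/\log T)^{1/(2\alpha+1)}\rceil$, $\ \eta\leftarrow\sqrt{(K\log T)/T}$, $\ \pi\leftarrow(1/K,\ldots,1/K)$
  **for** $t=T,\ldots,2T-1$
    Draw $j$ from $\pi$ and play $u_t=j/K$.
    Let $X$ be the point of $[-\frac1{2\eta},\frac1{2\eta}]$ nearest to $C_t(u_t)$.
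    For all $i$ simultaneously, put $z_i\leftarrow\eta XQ_{ij}$ and $\pi_i\leftarrow\pi_i(1-z_i)$.
  **end**
**end**

Figure 1: **CAB1** with one subroutine for both cost models

---

**Theorem 3.1.** *For random as well as adversarial costs, the algorithm of Figure 1 has regret $O\bigl(n^{\frac{\alpha+1}{2\alpha+1}}\log^{\frac{\alpha}{2\alpha+1}}n\bigr)$.*

*Proof.* In both models the $C_t$ are independent, their means lie in $ulL(\alpha,L,\delta)$, and $\mathbf E\,C_t(u)^2\le\sigma^2$ for a constant $\sigma$.² The finitely many phases with $1/K>\delta$ contribute $O(1)$. Fix any other phase, and let $i^*/K$ be the grid point nearest to $u^*$. Define a probability vector $v$ and a potential $\Phi$ by

$$v_i=\frac1T+\Bigl(1-\frac KT\Bigr)\mathbf 1\{i=i^*\},\qquad \Phi=\sum_i\Bigl(\log\pi_i+\frac{v_i}{\pi_i}\Bigr).$$

Initially $\Phi\le K$. Each summand is always at least $1+\log v_i$, so $\Phi\ge K-K\log T$ throughout the phase.

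Consider one step and condition on the past. Let $\mu_i$ be the mean truncated cost of $i/K$ in this step, and put $b=\sum_j\pi_j^2\mu_j/\|\pi\|_2^2$. Then

$$\mathbf E z_i=\eta\pi_i(\mu_i-b),\qquad \mathbf E z_i^2\le\eta^2\sigma^2\sum_j\pi_j|Q_{ij}|\le2\eta^2\sigma^2\pi_i .$$

For $|z|\le1/2$ we have $\log(1-z)\le-z$ and $(1-z)^{-1}\le1+z+2z^2$. The expected change in $\Phi$ is thus at most

$$\sum_i\mathbf E\Bigl[-z_i+\frac{v_i}{\pi_i}(z_i+2z_i^2)\Bigr]\le-\eta\,(\pi-v)\cdot\mu+4\eta^2\sigma^2 .$$

Summing over at most $T$ steps gives

$$\mathbf E\sum_t(\pi-v)\cdot\mu\le \frac{K\log T}{\eta}+4\eta\sigma^2T.$$

Three replacements turn the left side into the regret of the phase. Truncation moves a number $x$ by at most $2\eta x^2$, so replacing $\mu$ by the true means adds at most $4\eta\sigma^2T$. Replacing $v$ by the point mass at $i^*$ adds at most $2\sigma K$. Replacing $i^*/K$ by $u^*$ adds at most $LTK^{-\alpha}$. The phase therefore contributes at most

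$$(1+8\sigma^2)\sqrt{TK\log T}+2\sigma K+LTK^{-\alpha}=O(T^\gamma\log^{1-\gamma}T).$$

Summing over the powers of two $T\le n$ proves the theorem. $\square$

## 4 Lower bounds for the one-parameter case

Decreasing $L$ only shrinks the class of inputs, so assume $L\le1$. Let $\mathcal F$ be the set of functions $f:[0,1]\to[1,\infty)$ with $|f(x)-f(y)|\le L|x-y|^\alpha$ for all $x,y$. It is complete in the supremum distance and closed under pointwise maxima of pairs. Each $f\in\mathcal F$ defines a random cost function

$$C(x)=\lambda^{1/f(x)},\qquad\lambda\text{ uniform on }(0,1),$$

with mean $\bar C=f/(f+1)$. For $\theta\ge1$, the derivative of $\lambda^{1/\theta}$ with respect to $\theta$ is $we^{-w}/\theta\in[0,1]$, where $w=\theta^{-1}\log(1/\lambda)$. Hence every realization of $C$, and also $\bar C$, is a $[0,1]$-valued member of $ulL(\alpha,L,\delta)$. These costs are admissible in both models.

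Fix an algorithm and a time $n$. A *run* consists of the deterministic algorithm $U$ that was drawn and the observed costs $y_1,\ldots,y_n$. It determines $u_1,\ldots,u_n$ without reference to $f$. Since $\Pr(C(x)\le y)=y^{f(x)}$, the run has density

$$p_f=\prod_{t=1}^n f(u_t)\,y_t^{\,f(u_t)-1}\tag{1}$$

with respect to the product of the law of $U$ and Lebesgue measure on $(0,1)^n$. Write $\mathbf E_f$ for the corresponding expectation. The regret

$$R_n(f)=\int p_f\sum_{t=1}^n\bigl(\bar C(u_t)-\min\bar C\bigr)$$

is continuous on $\mathcal F$ by bounded convergence, because the integrand is continuous in $f$ and lies between $0$ and $n(\max f)^n$.

The first lemma says that a rarely visited interval is still rarely visited after a shallow dent is made in it.

**Lemma 4.1.** *Suppose that $g,\,g+h,\,g-h\in\mathcal F$, where $|h|\le\varepsilon\le1$ and $h$ vanishes outside an interval $J$. Let $N$ be the number of $t\le n$ with $u_t\in J$. Then*

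$$\mathbf E_{g-h}N\le2(1+n\varepsilon^2)\,\mathbf E_gN .$$

*Proof.* By (1), on every run,

$$p_{g+h}\,p_{g-h}=p_g^2\prod_{t=1}^n\Bigl(1-\frac{h(u_t)^2}{g(u_t)^2}\Bigr)\ge p_g^2\,(1-\varepsilon^2)^N .$$

The inequality of arithmetic and geometric means gives

$$p_{g+h}+p_{g-h}\ge2p_g(1-\varepsilon^2)^{N/2}\ge2p_g(1-\varepsilon^2N).$$

Multiply by $n-N\ge0$ and integrate. Since $(n-N)(1-\varepsilon^2N)\ge n-(1+n\varepsilon^2)N$, we obtain

$$2n-\mathbf E_{g+h}N-\mathbf E_{g-h}N\ge2n-2(1+n\varepsilon^2)\,\mathbf E_gN .$$

The lemma follows because $\mathbf E_{g+h}N\ge0$. $\square$

The second lemma finds a hard input near any given one, by flattening the function around its minimum and denting the flat part.

**Lemma 4.2.** *For each $f\in\mathcal F$ and $r\in(0,L]$ there is a constant $c>0$ with the following property. For every algorithm and every $n\ge1$, some $f'\in\mathcal F$ satisfies $\|f'-f\|_\infty\le2r$ and $R_n(f')\ge cn^\gamma$.*

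*Proof.* Put $m=\min f+2r$ and $g=\max(f,m)\in\mathcal F$. Let $I\subseteq[0,1]$ be an interval of length $(r/L)^{1/\alpha}$ containing a minimizer of $f$, so that $f\le m-r$ on $I$. Cut $I$ into

$$K=\lceil8n^{1/(2\alpha+1)}\rceil$$

open intervals of equal length. One of them, $J$, has visit count $N$ satisfying $\mathbf E_gN\le n/K$.

Let $h(x)=L\operatorname{dist}(x,\mathbb R\setminus J)^\alpha$. This function satisfies the Hölder condition defining $\mathcal F$, and its maximum is $\varepsilon=r(2K)^{-\alpha}\le r$. Since $h=0$ outside $J$ and $f\le m-h$ on $J$,

$$g\pm h=\max(f,\,m\pm h)\in\mathcal F .$$

Take $f'=g-h$. The same formula shows that $f\le f'\le f+2r$.

Our choice of $K$ gives $1\le K/8$ and $n\varepsilon^2\le nK^{-2\alpha}\le K/8$. By Lemma 4.1,

$$\mathbf E_{f'}N\le2\cdot\frac K4\cdot\frac nK=\frac n2 .$$

The minimum of $f'$ is $m-\varepsilon$, whereas $f'\ge m$ outside $J$. Each play outside $J$ thus has expected cost exceeding the optimum by at least $\frac m{m+1}-\frac{m-\varepsilon}{m-\varepsilon+1}\ge\frac{\varepsilon}{(m+1)^2}$. Using $2K\le18n^{1/(2\alpha+1)}$, we conclude that

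$$R_n(f')\ge\frac{n\varepsilon}{2(m+1)^2}\ge\frac{r}{36(m+1)^2}\,n^\gamma.\qquad\square$$

**Theorem 4.3.** *Fix a randomized algorithm.*

*(a) For every positive sequence $a_n=o(n^\gamma)$, there is a distribution on cost functions for which $\limsup R_n/a_n=\infty$ in the random model.*

*(b) There is a fixed infinite sequence of cost functions for which $\limsup R_n/n^\gamma>0$ in the adversarial model.*

*In particular, each model has a single input on which*

$$\limsup_{n\to\infty}\frac{R_n}{n^\beta}=\infty\qquad\text{for all }\beta<\frac{\alpha+1}{2\alpha+1}.$$

*Proof.* (a) For $M=1,2,\ldots$ let

$$G_M=\{f\in\mathcal F:\ R_n(f)>Ma_n\text{ for some }n\ge M\}.$$

This set is open because each $R_n$ is continuous. It is dense by Lemma 4.2, because $r$ may be arbitrarily small and $cn^\gamma>Ma_n$ for all large $n$. By Baire's theorem some $f$ lies in every $G_M$, and this $f$ defines the required distribution.

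(b) Let $c$ be the constant of Lemma 4.2 for $f\equiv1$ and $r=L$. We build the sequence in blocks. Suppose $C_1,\ldots,C_k$ have been fixed, where $k\ge0$, and choose $n>k$ with $cn^\gamma\ge2k$. The algorithm's behavior after these $k$ steps is itself a randomized algorithm. By Lemma 4.2, it has expected regret at least $cn^\gamma$ against a fixed strategy $u$ when the next $n$ cost functions are drawn from a suitable distribution. Hence some realization $C_{k+1},\ldots,C_{k+n}$ satisfies

$$\mathbf E\sum_{t=k+1}^{k+n}\bigl(C_t(u_t)-C_t(u)\bigr)\ge cn^\gamma,$$

the expectation now being over the algorithm alone. Append this realization. The first $k$ steps contribute at least $-k$ against $u$, and replacing $u$ by the best strategy can only increase the total. Therefore

$$R_{k+n}\ge cn^\gamma-k\ge\frac c4(k+n)^\gamma .$$

Later blocks do not affect $R_{k+n}$, so repeating this step proves (b).

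The final assertion follows from (b), and from (a) with $a_n=n^\gamma/\log(n+1)$. $\square$

## Footnotes

¹ In [9] this condition is printed without subtracting $\bar C(u)$. Read literally it would force $\bar C\equiv0$, so we use the centered form.

² Take $\sigma=1$ in the adversarial model and $\sigma^2=\zeta^2+\max\bar C^2$ in the random model. For a constant that does not depend on $\max\bar C^2$, subtract the first observed cost $x$ from all later observations. Conditionally on $x$, the proof applies with $\sigma^2=\zeta^2+\max(\bar C-x)^2$ and gives a constant $O(1+\sigma^2)$. Its expectation is bounded in terms of $\alpha,L,\delta,\zeta$ alone.
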